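# How Many Demonstrators Does It Take to Identify Latent Actions from Trajectories?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many demonstrators are needed before their diversity identifies latent actions? Schur (2026) showed that $k$ latent actions are identified at a state where the demonstrators' policies are sufficiently scattered, which $k$ demonstrators can achieve. Trajectories, however, show a demonstrator only at the states it reaches. We prove that diversity at one state costs coverage of later states, and we determine this cost. For horizon $H$, sufficient scattering requires exactly $(k-1)H+1$ demonstrators in the worst case. Every identifying condition on policies that is preserved by adding demonstrators requires at least $(k-2\sqrt k)H$. The $\sqrt k$ term has the right order: a construction from finite affine planes lets the minimum-volume criterion succeed with $(k-\sqrt k/5)H+k^2$. For each individual acyclic environment we determine the count up to logarithmic factors. Finally, we give an environment in which every demonstrator reaches every state, yet the minimum-volume criterion needs $\Omega(2^{(k-1)H/m})$ trajectories from any $m$ demonstrators.

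## 1 Introduction

Recordings of behavior are plentiful, but they rarely include the actions that produced them. Schur (2026) proposed recovering these actions by comparing demonstrators. At each state, their next-observation distributions are different mixtures of the same $k$ transition laws. If the mixing weights are *sufficiently scattered*, the smallest simplex enclosing the mixtures has those laws as its vertices. The only explicit requirement on the number $m$ of demonstrators is $m\ge k$.

That analysis treats every demonstrator's conditional distribution as observable at every state. In sequential data, this premise competes with diversity. Consider a game in which the player must jump over a row of pits. To isolate the effect of jumping at the first pit, we want a player who never jumps there. That player is never seen at the second pit, so a different player must decline to jump at the second, and another at the third.

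We therefore count only the diversity supplied by demonstrators who reach a state, and ask how small the pool can be when its policies are chosen as favorably as possible. With action labels, one uniformly random demonstrator would identify every environment. Without them, we obtain the following worst-case growth rates.

| Diversity condition | Demonstrators per step of horizon |
|---|---|
| Sufficient scattering | $k-1$ |
| Best condition on the policies | $k-\Theta(\sqrt k)$ |
| Best condition relating policies to the dynamics | $1$ |

Here "best" ranges over all identifying conditions that are preserved when a demonstrator is added. Thus sufficient scattering can be improved in the worst case, but only by a relative amount of order $k^{-1/2}$.

Particular environments allow larger gains. If at most $D$ decisions are unavoidable on the way to any state of an acyclic environment, and some state has that many, then sufficient scattering needs about $k(D+1)$ demonstrators. The minimum-volume criterion itself needs only about $D+k$. We also show that making every state reachable through noise can turn a shortage of demonstrators into an exponential sample requirement.

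## 2 Related Work

Latent actions have been learned from observations by Edwards et al. (2019) and Schmidt and Jiang (2024). Our starting point is the identifiability theory of Schur (2026). Levine, Stone and Zhang (2025) learn representations of deterministic controllable dynamics from two agents, under separate assumptions of diversity and joint coverage. We ask when diversity and coverage can hold together if the target is the action-conditioned transition kernel.

Sufficient scattering, and the fact that it forces $k-1$ zeros per action, are due to Huang, Sidiropoulos and Swami (2014). Fu et al. (2015) and Lin et al. (2015) connected it to volume minimization, and Barbarino, Gillis and Saha (2025) proved robustness under a stronger form. Klee (1986) showed that a minimal enclosing simplex touches the enclosed body at its facet centroids. Krone and Kubjas (2021) count zeros in infinitesimally rigid nonnegative factorizations. We borrow their device of adding positive vectors to pass from local to global uniqueness. These works concern a single matrix, whereas here the zeros of one matrix delete columns from the next.

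Our requirement that extra demonstrators do no harm is the collusion-freeness of Goldman and Mathias (1996). The argument that merges two teaching sets is standard in that literature (Kirkpatrick, Simon and Zilles, 2019) and is related to the tell-tale sets of Angluin (1980). Walsh and Goschin (2012) study teachers who must navigate an MDP. Huang et al. (2022) prove a dimension-times-horizon lower bound on the number of deterministic policies deployed in linear MDPs with observed actions. Our demonstrators may randomize, and it is identifiability that forces them to omit actions.

Our covering argument adapts a bound of Daligault and Thomassé (2009) on leaves of directed spanning trees. We also use the heavy-path idea of Sleator and Tarjan (1983).

## 3 Problem Setting

An environment $M$ has a finite observation space $\mathcal O$, a set $\mathcal S\subseteq\mathcal O$ of *states*, a start state $s_1$, and $k\ge2$ latent actions. An episode ends when it leaves $\mathcal S$. For $o\in\mathcal S$, the column-stochastic matrix $T_o$ has columns $p(\cdot\mid o,a)$, $a\in[k]$. A *pair* is an element $(o,a)$ of $\mathcal S\times[k]$. A *path* to $v$ is a sequence of pairs leading from $s_1$ to $v$ through transitions of positive probability.

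**Assumption 1.** Every state has a path to it, and every $T_o$ has rank $k$.

All environments below satisfy this assumption. An environment has *horizon $H$* if every state has a path of at most $H-1$ pairs. It is *acyclic* if no path repeats a state, as in an episodic problem whose observations include the time.

A pair is a *gate* of $v$ if every path to $v$ uses it. We write $D$ for the largest number of gates of any state. Our running example is the *lock* with states $s_1,\dots,s_H$. Action $1$ moves from $s_h$ to $s_{h+1}$, where $s_{H+1}$ is terminal, and the other actions lead to distinct terminal observations. It has $D=H-1$.

**Observable objects.** A *pool* consists of $m$ Markov policies, with $\pi_e(\cdot\mid o)$ in the probability simplex $\Delta\subset\mathbb R^k$. Demonstrator $e$ *visits* $o$ if it reaches $o$ with positive probability. It *avoids* $a$ at $o$ if $\pi_e(a\mid o)=0$. Put
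$$
X_o=\{\pi_e(\cdot\mid o):e\text{ visits }o\},\qquad z_a(X)=|\{x\in X:x_a=0\}|.
$$
The population data are the set of the demonstrators' action-free trajectory laws. At $o$ they reveal the set $T_oX_o$.

The restriction to visitors matters. In the lock, the $k$ constant-action policies are sufficiently scattered at every state, but the effect of action $2$ at $s_2$ never enters their data.

**Goal.** We seek each $T_o$ up to a permutation of its columns. The following definition describes the hypotheses that can guarantee this.

**Definition 3.1.** A *diversity condition* $\mathcal C$ assigns to every column-stochastic $T$ with $k$ independent columns a nonempty family $\mathcal C(T)$ of finite subsets of $\Delta$, with two properties.

1. *Monotonicity:* adding a point of $\Delta$ to a member of $\mathcal C(T)$ gives a member of $\mathcal C(T)$.
2. *Identification:* if $X\in\mathcal C(T)$, $X'\in\mathcal C(T')$ and $TX=T'X'$, then $T'$ is a column permutation of $T$.

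The condition is *policy-only* if $\mathcal C(T)$ does not depend on $T$.

Let $m_{\mathcal C}(M)$ be the smallest size of a pool with $X_o\in\mathcal C(T_o)$ at every state. Let $m_{\mathcal C}(k,H)$ be its supremum over environments of horizon $H$.

Two policy-only conditions are central.

- $X\in\mathrm{SS}$ (sufficient scattering) if every $y$ with $y^\top x\ge0$ for all $x\in X$ satisfies $\mathbf 1^\top y\ge\|y\|_2$, with equality only for multiples of coordinate vectors.
- $X\in\mathrm{Vol}$ if every $k\times k$ matrix $A$ with $\mathbf 1^\top A=\mathbf 1^\top$ and $AX\ge0$ satisfies $|\det A|\le1$, with equality only for permutation matrices.

Lemma A.2 of Schur (2026) gives $\mathrm{SS}\subseteq\mathrm{Vol}$. Under $\mathrm{Vol}$, the true factors are, up to permutation, the only solution of that paper's program
$$
\min\ \det(T^\top T)\quad\text{subject to}\quad T\Pi=P_o,\quad T,\Pi\text{ column-stochastic},\tag{1}
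$$
where $P_o$ lists the visitors' next-observation laws. Appendix A.1 verifies this and shows that both conditions satisfy Definition 3.1.

## 4 Theoretical Guarantees

We first give an obstruction that applies to arbitrary estimators. We then determine the worst-case rates, and finally treat individual environments.

An *estimator* maps a finite set of trajectory laws to an environment. A pool *teaches* $M$ if the estimator returns $M$, up to statewise permutations, from every pool containing it.

**Proposition 4.1 (Every action must be avoided).** Fix an estimator for which every environment is taught by some pool. If a pool teaches $M$, then every action at every state is avoided by a visitor, and $m\ge D+2$. The same conclusions hold for every pool that satisfies a diversity condition at all states.

### 4.1 Worst-case number of demonstrators

**Theorem 4.1 (Cost per step).** Let $k\ge2$ and $H\ge1$.

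(i) $m_{\mathrm{SS}}(k,H)=(k-1)H+1$.

(ii) Every policy-only diversity condition satisfies
$$m_{\mathcal C}(k,H)\ge(k-2\sqrt k)H,$$
while
$$m_{\mathrm{Vol}}(k,H)\le(k-\sqrt k/5)H+k^2.$$

(iii) Every diversity condition satisfies $m_{\mathcal C}(k,H)\ge H+1$. Some diversity condition satisfies $m_{\mathcal C}(k,H)\le H+2k-1$ for all $H$.

Part (ii) has a geometric explanation. A demonstrator who avoids action $a$ marks one point on the corresponding facet of the transition simplex. Sufficient scattering marks $k-1$ points per facet, enough to determine its hyperplane. With fewer than $k-2\sqrt k$ points per facet, a group of about $\sqrt k$ facets can tilt together without being detected by any policy-only condition.

In the other direction, we leave about $\sqrt k/5$ tilts free at every facet. We index them by lines of affine planes, arranged so that every combination increases the volume at second order. The same lemmas show that the least number of zeros in a set belonging to $\mathrm{Vol}$ is $k^2-\Theta(k^{3/2})$.

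Part (iii) shows why (ii) is restricted to policy-only conditions. The factor $k$ disappears if demonstrators may tune their action probabilities to the numerical values of the dynamics.

### 4.2 From the worst case to individual environments

**Theorem 4.2 (Gates determine the count).** Let $M$ be acyclic with $N$ states, and put $L=1+\log_{3/2}(kN)$. Then
$$
(k-1)D+k\ \le\ m_{\mathrm{SS}}(M)\ \le\ Lk(D+1),
$$
$$
D+k\ \le\ m_{\mathrm{Vol}}(M)\ \le\ L\,(D+1+k+k\log_2N).
$$
The lower bound $D+k$ holds for every policy-only condition. Moreover, every environment of horizon $H$ with $N$ states, acyclic or not, satisfies
$$m_{\mathrm{Vol}}(M)\le H+k+(k-2)\log_2N.\tag{2}$$
For the lock, $m_{\mathrm{SS}}=(k-1)H+1$ and $m_{\mathrm{Vol}}=H+k-1$.

Thus $\mathrm{Vol}$ is optimal among policy-only conditions in every acyclic environment, up to logarithms. The hypothesis previously used to justify (1) can lose a factor of order $k$. Some dependence on $N$ in the gate bounds is unavoidable.

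**Proposition 4.2 (Environments without gates).** For every $k\ge2$ and $r\ge1$ there is an acyclic environment with $D=0$ and $N\le(r+2)^{2r+2}$ in which every diversity condition needs at least $r+2$ demonstrators.

For fixed $k$, the factor $L$ in the bound on $m_{\mathrm{SS}}$ is therefore optimal up to a factor $O(\log\log N)$.

## 5 Estimation

The preceding lower bounds use transitions of probability zero. We now show that the difficulty persists when a small amount of noise lets everyone through.

For $H\ge2$, define the *leaky lock* by giving the $k$ successors of each state of the lock the transition matrix
$$T=(1-1/H)I+(kH)^{-1}\mathbf 1\mathbf 1^\top.$$
Every demonstrator now visits every state. Theorem 4.1 of Schur (2026) therefore identifies the dynamics from the population laws of $k$ demonstrators.

Suppose we collect $n$ trajectories in total. We give the learner more than the samples contain: whenever a demonstrator is seen at a state, an oracle reveals its exact next-observation law there. The learner solves (1), on the $k$ successors, using the revealed columns. Say that it *succeeds* if, at every state, some optimizer is entrywise within $1/(2kH)$ of $T$.

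**Theorem 5.1 (Demonstrators versus trajectories).** For every pool of $m$ demonstrators and every allocation of the $n$ trajectories among them,
$$\Pr(\text{success})\le4n\,2^{-(k-1)H/m}.$$
Conversely, for $\eta\in(0,1)$, a pool of $m=(k-1)H+1$ demonstrators succeeds with probability at least $1-\eta$ using $n=m\lceil3\ln(m/\eta)\rceil$ trajectories.

With $m=k$, success with probability $1/2$ requires $n\ge2^{H/2-3}$. A sample of size polynomial in $kH$ requires $m=\Omega(kH/\log(kH))$. This theorem concerns the volume criterion, and is not a bound for all estimators.

## 6 Conclusion

Identification by demonstrator diversity requires demonstrators who omit actions, and those omissions remove them from later states. In the worst case, this makes $k-\Theta(\sqrt k)$ demonstrators per step the best rate attainable by a monotone condition on policies. In individual acyclic environments, volume minimization is nearly optimal among such conditions and can need far fewer demonstrators than sufficient scattering suggests.

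Our lower bounds allow arbitrary additional demonstrators and arbitrary full-rank dynamics. They do not cover methods that constrain every demonstrator, or that know the dynamics to be deterministic.

## A Proofs

Write $\mathbf e_a$ for the coordinate vectors and $u_a=\mathbf 1-\mathbf e_a$. A nonzero nonnegative vector used as a policy is understood to be normalized. Normalization does not affect membership in $\mathrm{SS}$ or $\mathrm{Vol}$.

### A.1 Preliminaries

Both conditions are monotone and contain $\{\mathbf e_1,\dots,\mathbf e_k\}$. A set $X\in\mathrm{Vol}$ spans $\mathbb R^k$. Otherwise we could choose $v\perp X$ and $w\perp\mathbf 1$ with $v^\top w=1$, and $A=I+wv^\top$ would have determinant $2$.

Consequently, if $X\in\mathrm{Vol}$ and $TX=T'X'$ is another stochastic factorization, then $T=T'A$ with $\mathbf 1^\top A=\mathbf 1^\top$ and $AX=X'$. Since $\det(T'^\top T')=\det(T^\top T)/(\det A)^2$, program (1) recovers $T$. If also $X'\in\mathrm{Vol}$, then $|\det A^{-1}|\le1$, so $A$ is a permutation. This proves identification.

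We use two properties of gates.

- **(G1)** If $(o,a)$ is a gate of $v$, then every gate of $o$ is a gate of $v$, and $(o,a)$ is not a gate of $o$.
- **(G2)** The gates of $v$ lie at distinct states. They can be ordered so that each is a gate of the states of all later ones.

For (G1), every path to $v$ begins with a path to $o$, and a shortest path to $o$ uses no pair at $o$. For (G2), order the gates along a shortest path to $v$, which repeats no state. If the state of a later gate could be reached without an earlier gate, appending the rest of the shortest path would reach $v$ without it.

**Lemma A.1 (Attrition).** For every pool and state $v$,
$$m\ge|X_v|+\sum_{(o,a)\text{ gate of }v}z_a(X_o).$$

*Proof.* For a gate $(o,a)$ of $v$, at least $z_a(X_o)$ visitors of $o$ avoid $a$. They visit neither $v$ nor, by (G2), the state of any later gate. These groups and the visitors of $v$ are therefore disjoint. ∎

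Fix a shortest path $R(v)$ to each state, called its *route*, so that prefixes of routes are routes.

**Lemma A.2 (Routing).** For any choice of sets $Y_o\in\mathcal C(T_o)$,
$$m_{\mathcal C}(M)\le\max_v\Big(|Y_v|+\sum_{(o,a)\in R(v)}z_a(Y_o)\Big).$$

*Proof.* Take that many demonstrators, and define their policies in order of route length. At $v$, at least $|Y_v|$ of them avoid no pair of $R(v)$, and so visit $v$. Assign each policy in $Y_v$ to one of these visitors, and let everyone else play uniformly at $v$. Exactly $z_a(Y_v)$ demonstrators then avoid $a$ at $v$, which continues the induction. Monotonicity gives $X_v\in\mathcal C(T_v)$. ∎

### A.2 Proof of Proposition 4.1

Suppose every visitor of $o$ plays $a$ with probability at least some $\epsilon\in(0,1)$. Let $S=(1-\epsilon)I+\epsilon\mathbf e_a\mathbf 1^\top$, and obtain $M'$ by replacing $T_o$ with $T_oS$. Then $M'$ satisfies Assumption 1 and is not a relabeling of $M$.

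Every trajectory law in $M'$ occurs in $M$: replace the policy $x$ at $o$ by $Sx$. Every law of our pool occurs in $M'$: for visitors of $o$, replace $x$ by $S^{-1}x=(x-\epsilon\mathbf e_a)/(1-\epsilon)\in\Delta$, and leave the others unchanged.

Now take the union of our pool's laws and those of a pool teaching $M'$. On this input the estimator must return both $M$ and $M'$, a contradiction. So every action is avoided by a visitor. No policy avoids all actions, so $|X_v|\ge2$, and Lemma A.1 gives $m\ge D+2$.

A diversity condition defines an estimator: at each state, return a $T$ for which the observed set equals $TX$ for some $X\in\mathcal C(T)$. Every pool satisfying the condition teaches its environment, and Lemma A.2 supplies such a pool for every environment. This proves the last assertion. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.3 (Necessary zeros).** Let $X$ satisfy a policy-only diversity condition. Then $|X|\ge k$, and every set $J$ of $j\ge1$ actions satisfies
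$$\sum_{a\in J}z_a(X)\ge(j-1)(k-j).$$
If $X\in\mathrm{SS}$, then $z_a(X)\ge k-1$ for every $a$.

*Proof.* Fix a strictly positive stochastic $T$ of rank $k$. If $0\ne v\perp X$ and $0\ne w\perp\mathbf 1$, then $T(I+twv^\top)X=TX$. For small $t>0$ this contradicts identification. Hence $|X|\ge k$.

Consider the matrices $E$ supported on $J\times J^c$ with zero column sums. They form a space of dimension $(j-1)(k-j)$, and all satisfy $E^2=0$. If the claimed inequality fails, some nonzero $E$ in this space has $(Ex)_a=0$ whenever $x\in X$ and $x_a=0$. Indeed, only the zeros with $a\in J$ impose an equation.

For small $t>0$, both $(I+tE)X$ and $(I-tE)X$ then lie in $\Delta$, and $T'=T(I-tE)$ is stochastic of rank $k$. Since $(I-tE)(I+tE)=I$,
$$T\big(X\cup(I-tE)X\big)=T'\big((I+tE)X\cup X\big).$$
Both sets in parentheses contain $X$, so both satisfy the condition. This contradicts identification.

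The last assertion is known, and we include its proof. If $z_a(X)<k-1$, choose $v\ne0$ with $v_a=0$ that is orthogonal to all $x\in X$ with $x_a=0$. For small $t>0$, both $\mathbf e_a\pm tv$ have nonnegative inner products with $X$. Sufficient scattering gives $1\pm t\mathbf 1^\top v\ge\sqrt{1+t^2\|v\|^2}$. Adding the two inequalities gives a contradiction. ∎

**Lemma A.4 (Second-order test).** Let $X^\epsilon$, for small $\epsilon\ge0$, be a finite list of nonzero nonnegative vectors depending continuously on $\epsilon$. Suppose $X^0$ contains all coordinate vectors. For each $a$, fix a sublist $Z_a^\epsilon$ whose vectors have $a$-th coordinate zero. Assume:

1. $u_a$ is a combination of $Z_a^\epsilon$ with all coefficients at least a constant $c>0$ independent of $\epsilon$.
2. $\operatorname{tr}E^2>0$ whenever $E\ne0$, $\mathbf 1^\top E=0$, and $(Ex)_a=0$ for all $a$ and all $x\in Z_a^0$.

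Then $X^\epsilon\in\mathrm{Vol}$ for all sufficiently small $\epsilon>0$.

*Proof.* Otherwise there are $\epsilon_n\to0$ and non-permutation matrices $A_n$ with $\mathbf 1^\top A_n=\mathbf 1^\top$, $A_nX^{\epsilon_n}\ge0$ and $|\det A_n|\ge1$.

Some $k$ members of $X^{\epsilon_n}$ form a matrix $V_n\to I$. The matrices $A_nV_n$ are nonnegative with column sums tending to $1$. So a subsequence of $A_n$ converges to a stochastic matrix with absolute determinant at least $1$. By Hadamard's inequality the limit is a permutation matrix.

After permuting rows and passing to a further subsequence, write $A_n=I+t_nE_n$ with $0<t_n\to0$, $\|E_n\|=1$ and $E_n\to E$. We have $\mathbf 1^\top E_n=0$, and $(E_nx)_a\ge0$ for $x\in Z_a^{\epsilon_n}$. Hence
$$-\operatorname{tr}E_n=\sum_a(E_nu_a)_a\ge c\sum_a\sum_{x\in Z_a^{\epsilon_n}}(E_nx)_a\ge0.\tag{3}$$
Also,
$$0\le\log\det A_n=t_n\operatorname{tr}E_n-\tfrac12t_n^2\operatorname{tr}E_n^2+O(t_n^3).$$
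Dividing by $t_n$ gives $\operatorname{tr}E\ge0$. By (3), $(Ex)_a=0$ for every $x\in Z_a^0$. Dropping the nonpositive first term and dividing by $t_n^2$ gives $\operatorname{tr}E^2\le0$. This contradicts assumption 2. ∎

**Lemma A.5 (Affine-plane construction).** Let $d=\lfloor\sqrt k/5\rfloor$. There is $X\in\mathrm{Vol}$ with $|X|\le k^2$ and $z_a(X)=k-1-d$ for every $a$.

*Proof.* For $k<25$, take the coordinate vectors. Otherwise split $[k]$ into three blocks $B_i$, indexed modulo $3$, of sizes $\lfloor k/3\rfloor$ or $\lceil k/3\rceil$. Choose a power of two $q$ with $\sqrt{\lceil k/3\rceil}\le q<2\sqrt{\lceil k/3\rceil}$. Then $d\le q$ and
$$dq<\tfrac25\sqrt{k(k+2)/3}\le(k-2)/3\le\lfloor k/3\rfloor.$$

Embed each block in its own copy of $\mathbb F_q^2$, and keep the $dq$ lines of $d$ parallel classes. Each action lies on $d$ kept lines, and two actions share at most one. Assign distinct actions $\sigma(\ell)\in B_{i+1}$ to the kept lines $\ell$ of $B_i$. Choose one further action $\tau_i\in B_{i+1}$.

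For $a\in B_i$ and a kept line $\ell\ni a$, define
$$v_{a\ell}=\sum_{b\in\ell\cap B_i}\operatorname{sgn}(b-a)(\mathbf e_b-\mathbf e_{\tau_i})+2k(\mathbf e_{\sigma(\ell)}-\mathbf e_{\tau_i}).$$
Here $b-a$ is the difference of the integer labels, and $\operatorname{sgn}0=0$. These vectors have sum zero and $a$-th coordinate zero. For fixed $a$ they are independent, as their coordinates $\sigma(\ell)$ show. Therefore
$$W_a=\{x:x_a=0,\ v_{a\ell}^\top x=0\text{ for all kept }\ell\ni a\}$$
has dimension $k-1-d$ and contains $u_a$.

Let $Z_a$ be the vertex set of a small full-dimensional simplex in $W_a\cap\{\mathbf 1^\top x=1\}$ with centroid $u_a/(k-1)$. Its $k-1-d$ points span $W_a$ and vanish only in coordinate $a$. Let $X^\epsilon$ consist of all the sets $Z_a$ and the $k$ vectors $\mathbf e_b+\epsilon\mathbf 1$. For $\epsilon>0$ it has the required size and zeros, and assumption 1 of Lemma A.4 holds.

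Let $E$ be as in assumption 2. The off-diagonal part of its row $a$ equals $\sum_{\ell\ni a}\xi_{a\ell}v_{a\ell}$ for some coefficients $\xi$. Since the column sums vanish and $E\ne0$, we have $\xi\ne0$. Put $s_\ell=\sum_{a\in\ell}\xi_{a\ell}$.

Rows in $B_i$ are supported on $B_i\cup B_{i+1}$, so $E_{ab}E_{ba}=0$ for actions in different blocks. For distinct actions in one block, this product is $-\xi_{a\ell}\xi_{b\ell}$ if they share a kept line $\ell$, and is zero otherwise. Thus
$$\operatorname{tr}E^2=\sum_bE_{bb}^2+\|\xi\|^2-\sum_\ell s_\ell^2.$$

The vanishing sum of column $b=\sigma(\ell)$ reads $E_{bb}+2ks_\ell+\rho_\ell=0$. Here $\rho_\ell$ collects the other entries from the block of $b$, and is a signed sum of at most $k$ distinct coordinates of $\xi$. Hence $4k^2s_\ell^2\le2E_{bb}^2+2k\|\xi\|^2$. There are at most $k$ lines and $\sigma$ is injective, so
$$\sum_\ell s_\ell^2\le\sum_bE_{bb}^2+\tfrac12\|\xi\|^2.$$
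It follows that $\operatorname{tr}E^2\ge\frac12\|\xi\|^2>0$, and Lemma A.4 applies. ∎

**Lemma A.6 (Policies tuned to the dynamics).** There is a diversity condition such that every $\mathcal C(T)$ contains a set $X$ with $|X|=2k$ and $z_a(X)=1$ for all $a$.

*Proof.* Fix a Euclidean affine space of dimension $k-1$. For a full-dimensional simplex $P$ in it, let $P^\epsilon$ be $P$ shrunk about its centroid by the factor $1-\epsilon$. We will assign to each $P$ a set $Y(P)$ consisting of the vertices of some $P^\epsilon$ and one relative interior point of each facet, so that
$$Y(P)\subseteq P'\text{ and }Y(P')\subseteq P\quad\Longrightarrow\quad P=P'.\tag{4}$$
Do this separately in each affine hull of a simplex $T\Delta$, and set $\mathcal C(T)=\{X:Y(T\Delta)\subseteq TX\}$. Since $Y(P)$ determines the affine hull of $P$, (4) proves the lemma.

*Local construction.* Given $P_0$, place a point $c_a$ outside $P_0$ on the outward normal through the centroid of each facet $a$. Let $y_a(P)$ be the nearest point of $P$ to $c_a$, and write $y(P)=\{y_a(P):a\in[k]\}$. On a sufficiently small compact neighborhood $K$ of $P_0$, the point $c_a$ stays outside $P$. Also, $y_a(P)$ varies continuously and lies on facet $a$, with all other barycentric coordinates at least $1/k$.

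**(a)** If $P,P'\in K$, $y(P)\subseteq P'$ and $y(P')\subseteq P$, then $P=P'$.

Indeed, both simplices have the same distance to each $c_a$, so uniqueness of nearest points gives $y_a(P)=y_a(P')$. This point and $c_a$ determine the halfspace of facet $a$.

**(b)** There is $\epsilon_0>0$, depending only on $k$, such that $P\in K$ and $P^{\epsilon_0}\cup y(P)\subseteq P'\subseteq P$ imply $P'=P$ for every simplex $P'$.

In barycentric coordinates, $P=\Delta$ and $P'=S\Delta$, where $S$ is stochastic and $|\det S|\ge(1-\epsilon_0)^{k-1}$. By compactness and Hadamard's inequality, taking $\epsilon_0$ small forces $S$ arbitrarily close to $I$ after its columns are reordered. Then $w=S^{-1}y_a(P)\ge0$ has $w_b>0$ for all $b\ne a$. Since $(Sw)_a=0$, we get $S_{ab}=0$ for all $b\ne a$. Thus $S=I$.

*Global construction.* Countably many such neighborhoods $K_1,K_2,\dots$, with maps $y^1,y^2,\dots$, cover all simplices. Given $P'$, let $i$ be the least index with $P'\in K_i$. Choose $\epsilon\in(0,\epsilon_0]$ so that no $P\in K_j$ with $j<i$ satisfies both
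$$P^{\epsilon_0}\cup y^j(P)\subseteq P'\qquad\text{and}\qquad(P')^\epsilon\subseteq P.$$
Such an $\epsilon$ exists. Otherwise compactness would give $j<i$ and $P\in K_j$ with $P^{\epsilon_0}\cup y^j(P)\subseteq P'\subseteq P$. By (b), $P'=P\in K_j$, contrary to the choice of $i$.

Let $Y(P')$ consist of $y^i(P')$ and the vertices of $(P')^\epsilon$. For simplices with the same least index, (4) follows from (a). For different least indices, the choice of $\epsilon$ excludes the premise of (4). ∎

*Proof of Theorem 4.1.* (i) In the lock, Lemmas A.1 and A.3 give $m\ge k+(k-1)(H-1)$. Lemma A.2, with the coordinate vectors at every state, gives the same upper bound in every environment.

(ii) Apply Lemma A.3 with $j=\lceil\sqrt k\rceil$. At every state, some action satisfies
$$z_a(X_o)\ge\frac{(j-1)(k-j)}j=k+1-j-\frac kj\ge k-2\sqrt k.$$
Take the complete $k$-ary tree with $H$ levels of states, in which each action leads to its own child. Follow such actions from the root to the last level. All $H-1$ pairs used are gates of the final state, so Lemma A.1 gives
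$$m\ge k+(H-1)(k-2\sqrt k)\ge(k-2\sqrt k)H.$$
The upper bound follows from Lemmas A.2 and A.5, since $k-1-d\le k-\sqrt k/5$.

(iii) Apply Proposition 4.1 to the lock for the lower bound. Combine Lemmas A.2 and A.6 for the upper bound. ∎

### A.4 Proof of Theorem 4.2

For nonempty $B\subseteq[k]$, define the *team*
$$Y_B=\{\mathbf e_b+\epsilon\mathbf 1_{B^c}:b\in[k]\}.$$
Its $k$ members avoid no action outside $B$.

**Lemma A.7 (Teams).** The following hold for all sufficiently small $\epsilon>0$.

1. If $B_1,\dots,B_r$ partition $[k]$, then $\bigcup_iY_{B_i}\in\mathrm{SS}$.
2. If they partition $[k]\setminus\{g\}$, then $\{u_g\}\cup\bigcup_iY_{B_i}\in\mathrm{Vol}$.

*Proof.* For the first claim, take $\epsilon\le1/(16k^2)$ and let $y$ have nonnegative inner products with all team members. Let $B$ be a part containing a largest coordinate of $y$. Write $\alpha$ and $\beta$ for the sums of $y$ over $B$ and $B^c$. Then $y_b\ge-\epsilon\beta$ for every $b$. Summing over $B^c$ gives $\beta\ge0$.

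If $\beta=0$, then $y\ge0$, and the required inequality and its equality case are immediate. If $\beta>0$, then $\alpha\ge\beta/k-k\epsilon\beta\ge\beta/(2k)$. With $\mu=\min(\alpha,\beta)$, we therefore have $2k\epsilon\beta\le\mu/4$. On each of $B$ and $B^c$, the $\ell_1$ norm of $y$ exceeds its sum by at most $2k\epsilon\beta$. Hence
$$\|y\|_2^2\le(\alpha+\mu/4)^2+(\beta+\mu/4)^2\le\alpha^2+\beta^2+\tfrac98\alpha\beta<(\alpha+\beta)^2.$$

For the second claim, use Lemma A.4 with $Z_g=\{u_g\}$. For $a$ in a part $B$, let $Z_a$ consist of the members of $Y_B$ with $b\ne a$. Then $u_a$ has coefficient $1$ on the members with $b\in B\setminus\{a\}$, and coefficient
$$\frac{1-\epsilon(|B|-1)}{1+\epsilon|B^c|}$$
on those with $b\notin B$. This verifies assumption 1. At $\epsilon=0$, a matrix $E$ as in assumption 2 has off-diagonal entries only in row $g$. Its zero column sums give $\operatorname{tr}E^2=\sum_{b\ne g}E_{gb}^2>0$. ∎

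Call a set $\mathcal F$ of pairs *removable* if the state of each pair in $\mathcal F$ has a path using no pair in $\mathcal F$.

**Lemma A.8 (Covering).** Let $M$ be acyclic, and let $\mathcal P$ be a set of pairs containing at most $r$ gates of any state. Then $\mathcal P$ can be partitioned into at most $L(r+1)$ removable sets.

*Proof.* Classify each $(o,a)\in\mathcal P$ by the number of gates of $o$ in $\mathcal P$. There are at most $r+1$ classes. By (G1), no pair in a class is a gate of the state of a pair in that class.

We claim that every nonempty subset $\mathcal Q$ of a class contains a removable set of size at least $|\mathcal Q|/3$. Repeated removal then exhausts each class, which has at most $kN$ pairs, in at most $L$ rounds.

Let $V$ be the set of states of pairs in $\mathcal Q$. Consider $v\in V$ for which every path uses $\mathcal Q$. The last pair from $\mathcal Q$ cannot be the same on all these paths, since it would be a gate of $v$. Choose two distinct pairs that occur as this last pair, and join them by an edge.

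The resulting graph on $\mathcal Q$ has at most $|V|\le|\mathcal Q|$ edges. By Turán's theorem, a graph of average degree at most $2$ has an independent set containing at least a third of its vertices. Let $\mathcal F$ be such a set.

We show, by induction in topological order, that every $v\in V$ has a path avoiding $\mathcal F$. This is clear if it has a path avoiding $\mathcal Q$. Otherwise, one of its two chosen pairs $(o,a)$ is outside $\mathcal F$. The state $o\in V$ precedes $v$, so it has a path avoiding $\mathcal F$. Extend that path by $(o,a)$ and then by the remaining segment to $v$, which contains no pair of $\mathcal Q$. ∎

*Proof of Theorem 4.2.* The lower bounds follow from Proposition 4.1 and Lemmas A.1 and A.3.

*Sufficient scattering.* Partition all pairs into at most $L(D+1)$ removable sets. For each such set $\mathcal F$, use $k$ demonstrators. At a state $o$ where $B=\{a:(o,a)\in\mathcal F\}$ is nonempty, they play the team $Y_B$. Elsewhere they play uniformly. They avoid no pair outside $\mathcal F$, so they visit every state where they play a team. Lemma A.7(1) gives $X_o\in\mathrm{SS}$ everywhere.

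*Volume minimization.* Let $G(o,a)$ be the set of states having $(o,a)$ as a gate. For fixed $o$, these sets are disjoint by (G2). At each state, call one pair maximizing $|G(o,a)|$ *heavy*, and call the others *light*.

List the gates $(o_i,a_i)$ of a state as in (G2), and put $G_i=G(o_i,a_i)$ and $G_0=\mathcal S$. By (G1) and (G2), every $G(o_i,a)$ lies in $G_{i-1}$. Thus the nonempty sets $G_i$ decrease, and their size at least halves at each light gate. So each state has at most $\log_2N$ light gates.

Partition the light pairs into at most $L(1+\log_2N)$ removable sets, and use $k$ demonstrators for each as above. Partition the heavy pairs into at most $L(D+1)$ removable sets, and use one demonstrator for each. That demonstrator plays $u_g$ at $o$ if $(o,g)$ belongs to its set, and plays uniformly elsewhere. Removability ensures the required visits, and Lemma A.7(2) gives $X_o\in\mathrm{Vol}$ everywhere.

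*The bound (2).* At each state $o$, choose an action $g$ for which $(o,g)$ lies on the most routes. Use the set $\{u_g\}\cup Y_{[k]\setminus\{g\}}\in\mathrm{Vol}$. It has $k+1$ points, with $z_g=1$ and $z_a=k-1$ for $a\ne g$. Along a route, each unchosen action at least halves the number of routes sharing the current prefix. So a route uses at most $\log_2N$ unchosen actions, and Lemma A.2 gives (2).

*The lock.* Use the preceding set with $g=1$ at $s_1,\dots,s_{H-1}$, and the coordinate vectors at $s_H$. Lemma A.2 gives $m_{\mathrm{Vol}}\le H+k-1$, matching $D+k$. The value of $m_{\mathrm{SS}}$ was obtained in the proof of Theorem 4.1(i). ∎

### A.5 Proof of Proposition 4.2

Apart from the start state, the states come in groups of $r+2$. There is one group at level $0$. For every two distinct states in a group at level $j<r$, create a group at level $j+1$, and call those two states its parents.

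At the start, each of actions $1$ and $2$ leads with probability $1/2$ to a uniform state of the level-$0$ group. At a state of level $j<r$, action $1$ leads with probability $1/2$ to a uniform state among the groups of which it is a parent. All remaining probability goes to a terminal observation specific to the action, which ensures rank $k$.

This environment is acyclic and has at most $(r+2)^{2r+2}$ states. Every state other than the start has two paths with no common pair, obtained by using different initial actions and different parents at each level. Hence $D=0$. All states of a group have the same visitors, and these also visit its parents.

Suppose a pool with $m\le r+1$ satisfies a diversity condition. By Proposition 4.1, every state has a visitor who avoids action $1$. In each group, the pigeonhole principle gives two states with the same such visitor. Below level $r$, that demonstrator does not visit the group whose parents are these two states. Descending $r$ levels in this way, we reach a group with at most one visitor. This contradicts Proposition 4.1. ∎

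### A.6 Proof of Theorem 5.1

Put $\delta=1/(2kH)$. Let $\hat T$ be an optimizer within $\delta$ of $T$ at some state, and let $X$ be its set of fitted policies. The matrix $\hat T$ is strictly positive. It is invertible, because $\sigma_{\min}(T)\ge1/2$ and $\|\hat T-T\|_2\le k\delta\le1/4$.

We first derive Klee's centroid condition: each $u_b$ lies in the cone generated by $\{x\in X:x_b=0\}$. If not, separation gives $v$ with $v_b=0$, $\mathbf 1^\top v<0$, and $v^\top x\ge0$ on this set. Put $E=\mathbf e_bv^\top-\operatorname{diag}(v)$. Then $\mathbf 1^\top E=0$, $\operatorname{tr}E>0$, and $(Ex)_a\ge0$ whenever $x\in X$ and $x_a=0$. For small $t>0$, the factors $\hat T(I+tE)^{-1}$ and $(I+tE)X$ are feasible and have smaller objective, a contradiction.

Next we show that at least $k-1$ points of $X$ have $x_1\le1/2$. Write $u_b=f_b+h_b$, where $f_b$ is a nonnegative combination of such points and $h_b$ is a nonnegative combination of the others. Since $u_1$ has first coordinate zero, $h_1=0$. For $b\ge2$, the first coordinate of $h_b$ is at most $1$, so its other coordinates sum to less than $1$. Now
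$$f_1-f_b=\mathbf e_b-\mathbf e_1+h_b.$$
After deleting the first coordinate, these $k-1$ vectors form a matrix $I+G$, where $G\ge0$ has column sums less than $1$. This matrix is invertible, which proves the claim.

A demonstrator fitted by such a point advances with true probability
$$(\hat Tx)_1\le\tfrac12(1-1/H)+(kH)^{-1}+\delta\le\tfrac12+\delta.$$
Call a state *slow* for a demonstrator if its probability of advancing there is at most $\frac12+\delta$. This property does not depend on the sample.

On success, at every state we see at least $k-1$ demonstrators for whom that state is slow. So some demonstrator is seen at $r=\lceil(k-1)H/m\rceil$ or more of its slow states. This is impossible if $r>H$. Otherwise, one of its trajectories advances through its first $r-1$ slow states. A union bound over the trajectories gives
$$\Pr(\text{success})\le n(\tfrac12+\delta)^{r-1}\le n2^{1-r}\big(1+\tfrac1{kH}\big)^H\le4n\,2^{-(k-1)H/m}.$$

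For the converse, take one demonstrator who always plays $1$, with target state $s_H$. For each $h$ and each $a\ne1$, take one who plays $a$ at its target $s_h$ and plays $1$ elsewhere. Each trajectory reaches its demonstrator's target with probability at least $(1-1/H)^{H-1}\ge1/3$. With $\lceil3\ln(m/\eta)\rceil$ independent trajectories each, all targets are reached with probability at least $1-\eta$. All $k$ deterministic policies are then seen at every state, and (1) returns $T$ up to permutation. ∎
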